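# A short proof of additivity for regularized less noisy and informationally degradable quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main additivity theorem of Smith and Wu states that, in finite dimensions, coherent information is additive over copies of a regularized less noisy channel and over products of informationally degradable channels. We prove this theorem from the subadditivity and smoothness of entropy alone. For less noisy channels, the earlier argument converts the hypothesis into an inequality between relative entropies. We remove this step by observing that, among inputs with given marginals, the product state maximizes the entropies of both the output and the environment. For informationally degradable channels, we condense the argument of Cross, Li and Smith.

We also give a short proof of the application that Smith and Wu obtained conditionally on a conjecture. For damping parameters with $0<1-\gamma<\eta<\frac12$, we find the exact range of mixing probabilities for which a flagged mixture of two qubit amplitude damping channels is informationally degradable.

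## I. Introduction

The quantum capacity of a channel $\mathcal N$ is the best rate at which many uses of $\mathcal N$ can reliably carry quantum information. It is given by the regularized formula [5]
$$
\mathcal Q(\mathcal N)=\lim_{n\to\infty}\frac1n\,\mathcal Q^{(1)}(\mathcal N^{\otimes n}),
$$
where $\mathcal Q^{(1)}$ is the maximal coherent information. The limit is needed in general [6]. It can be dropped for degradable channels, whose receiver can simulate the environment [4].

Simulation is more than additivity requires. Smith and Wu [1, Theorem III.3], building on Watanabe [2] and on Cross, Li and Smith [3], state two weaker sufficient conditions for finite-dimensional channels.

1. If $\mathcal N$ is regularized less noisy, then $\mathcal Q^{(1)}(\mathcal N^{\otimes n})=n\mathcal Q^{(1)}(\mathcal N)$ for all $n\ge1$.
2. If $\mathcal N$ and $\mathcal M$ are informationally degradable, then $\mathcal Q^{(1)}(\mathcal N^{\otimes n}\otimes\mathcal M^{\otimes m})=n\mathcal Q^{(1)}(\mathcal N)+m\mathcal Q^{(1)}(\mathcal M)$ for all $n,m\ge1$.

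The shortest earlier proof of the first statement that we know is Watanabe's, which [1] follows. It evaluates the derivative of a Holevo quantity, deduces that the less noisy order implies an order on relative entropies ([2, Proposition 4], see also [7]), and expands these relative entropies at a product state. Recent capacity formulas for low-noise channels also compare relative entropies, taken at a stationary product input [11], [12], [13]. The second statement is proved by a telescoping sum, and already appears for distinct channels in [3, Proposition J.1].

Our first contribution is a shorter proof of this theorem. We move along the same line of inputs as Watanabe, but we need no relative entropy and no formula for a derivative. The output and environment entropies both peak at the product state, so their difference is stationary there, and concavity finishes the proof. This is the substantive simplification. For the second statement we keep the idea of [3], which is to exchange one output at a time, and shorten only the bookkeeping.

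Our second contribution concerns the example for which the theorem is used in [1], a flagged mixture of a degradable and an anti-degradable amplitude damping channel. There, informational degradability is derived from a conjecture on contraction and expansion coefficients [1, Conjecture IV.3]. Such coefficients were later studied without a quantum reference system [8], [9], and the weaker one-copy less noisy property was proved for a range of parameters [8]. We prove informational degradability directly, with the exact threshold, when $0<1-\gamma<\eta<\frac12$. We are not aware of an earlier proof. A route that avoids the conjecture is necessary, because its contraction half turns out to be false.

Section II fixes notation. Section III contains the whole proof of the additivity theorem and does not depend on what follows it. Section IV treats the flagged mixtures, and Appendix A settles the conjecture. We do not revisit the simulation construction or the Platypus channels of [1].

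## II. Preliminaries

### A. Channels and entropy

All Hilbert spaces are finite-dimensional and logarithms are natural. An isometry $\mathcal H_A\to\mathcal H_B\otimes\mathcal H_E$ defines a channel $\mathcal N$ with output $B$ and a complementary channel $\mathcal N^c$ with output $E$. With $S(\rho)=-\operatorname{Tr}\rho\log\rho$, we write
$$
I_c(\rho,\mathcal N)=S(\mathcal N(\rho))-S(\mathcal N^c(\rho)),\qquad 
\mathcal Q^{(1)}(\mathcal N)=\max_\rho I_c(\rho,\mathcal N),
$$
and $I(V;B)=S(V)+S(B)-S(VB)$. The additivity theorem needs two standard facts.

- **Subadditivity.** $S(Y_1\cdots Y_n)\le\sum_iS(Y_i)$, with equality for product states.
- **Smoothness.** For every channel $\mathcal N$, the function $\rho\mapsto S(\mathcal N(\rho))$ is continuous, and it is differentiable at positive definite $\rho$. Indeed, positive definite inputs all give outputs with the same support as $\mathcal N(I)$, and $y\log y$ is smooth for $y>0$.

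### B. Weaker notions of degradability

**Definition II.1.** A channel $\mathcal N$ is

1. *degradable* if $\mathcal N^c=\mathcal D\circ\mathcal N$ for some channel $\mathcal D$;
2. *informationally degradable* if $I(V;B)\ge I(V;E)$ for every quantum system $V$ and every input $\rho_{VA}$;
3. *less noisy* if $I(X;B)\ge I(X;E)$ for every classical-quantum input $\sum_xp_x|x\rangle\langle x|\otimes\rho_x$;
4. *regularized less noisy* if $\mathcal N^{\otimes n}$ is less noisy for every $n$.

For a classical-quantum input, expanding the mutual informations gives
$$
I(X;B)-I(X;E)=I_c\Big(\sum_xp_x\rho_x,\mathcal N\Big)-\sum_xp_xI_c(\rho_x,\mathcal N).
$$
Thus, as noted in [2], a channel is less noisy exactly when its coherent information is concave.

## III. Additivity under weaker notions of degradability

Under either hypothesis, we show that replacing an input by the product of its marginals cannot lower the coherent information.

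**Theorem III.1.** *Let $\mathcal N_1,\dots,\mathcal N_n$ be channels and let $\mathcal T=\mathcal N_1\otimes\cdots\otimes\mathcal N_n$. Suppose that*

*(a) $\mathcal T$ is less noisy, or*

*(b) every $\mathcal N_i$ is informationally degradable.*

*Then every input $\rho$, with marginals $\rho_1,\dots,\rho_n$, satisfies*
$$
I_c(\rho,\mathcal T)\le I_c(\rho_1\otimes\cdots\otimes\rho_n,\mathcal T)=\sum_{i}I_c(\rho_i,\mathcal N_i).\tag{1}
$$
*Consequently $\mathcal Q^{(1)}(\mathcal T)=\sum_i\mathcal Q^{(1)}(\mathcal N_i)$.*

Statement 1 of the Introduction is case (a) with $\mathcal T=\mathcal N^{\otimes n}$. Statement 2 is case (b) with $\mathcal T=\mathcal N^{\otimes n}\otimes\mathcal M^{\otimes m}$.

*Proof.* (a) By continuity we may assume $\rho>0$. Then
$$
\rho(t)=(1-t)\,\rho_1\otimes\cdots\otimes\rho_n+t\rho
$$
is a positive definite state for $t$ in an open interval containing $[0,1]$. The states $\mathcal T(\rho(t))$ and $\mathcal T^c(\rho(t))$ have single-site marginals independent of $t$, and both are product states at $t=0$. By subadditivity, both of their entropies are maximal at $t=0$, so both have derivative zero there. Their difference $I_c(\rho(t),\mathcal T)$ is therefore stationary at $t=0$. Since it is concave, it is maximal at $t=0$. Comparison with $t=1$ gives (1).

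(b) For each choice of $Y_j\in\{B_j,E_j\}$, consider the total correlation
$$
C(Y_1,\dots,Y_n)=\sum_jS(Y_j)-S(Y_1\cdots Y_n).
$$
Switching $Y_i$ from $B_i$ to $E_i$ lowers $C$ by $I(V;B_i)-I(V;E_i)$, where $V=(Y_j)_{j\ne i}$. This amount is nonnegative, by the hypothesis on $\mathcal N_i$ applied to the state of $VA_i$ after the other isometries have acted. Hence $C(E_1,\dots,E_n)\le C(B_1,\dots,B_n)$, which is (1).

In both cases the maximum of $I_c(\cdot,\mathcal T)$ is attained on product inputs, and the last claim follows. ∎

**Remark III.2.** Case (a) uses concavity only along the line through $\rho$ and the product of its marginals. It therefore suffices that $I_c(\cdot,\mathcal T)$ be concave on each set of inputs with fixed single-site marginals.

## IV. Flagged mixtures of amplitude damping channels

The amplitude damping channel $\mathcal A_x$, for $x\in[0,1]$, comes from the isometry
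$$
|0\rangle\mapsto|00\rangle,\qquad |1\rangle\mapsto\sqrt{1-x}\,|10\rangle+\sqrt x\,|01\rangle .
$$
Its complement is $\mathcal A_{1-x}$. As in [1], let
$$
\Phi_{p,\gamma,\eta}=(1-p)\,|0\rangle\langle0|\otimes\mathcal A_\gamma+p\,|1\rangle\langle1|\otimes\mathcal A_\eta .
$$
The environment also receives the flag, so $\Phi_{p,\gamma,\eta}^c=\Phi_{p,1-\gamma,1-\eta}$. We write $h$ for the binary entropy.

**Theorem IV.1.** *Let $0<1-\gamma<\eta<\frac12$ and $0\le p\le1$. Set*
$$
w(x)=\frac{|1-2x|}{x(1-x)},\qquad p_*=\frac{w(\gamma)}{w(\gamma)+w(\eta)}<1 .
$$
*Then the following are equivalent for $\Phi=\Phi_{p,\gamma,\eta}$: it is informationally degradable; it is less noisy; $p\ge p_*$.*

*If $p_*\le p<1$, then $\Phi$ is not degradable, its coherent information is additive with that of every informationally degradable channel, and*
$$
\mathcal Q(\Phi)=\mathcal Q^{(1)}(\Phi)=\max_{0\le v\le1}\big[p f_\eta(v)+(1-p)f_\gamma(v)\big]>0,\tag{2}
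$$
*where $f_x(v)=h((1-x)v)-h(xv)$.*

For example, $\eta=\frac13$ and $\gamma=\frac34$ give $p_*=\frac{16}{25}$.

### A. Reduction to a scalar inequality

Fix a state $\rho_{VA}$ with $A$ a qubit, and let $J(x)$ be the mutual information $I(V;B)$ after $\mathcal A_x$ acts on $A$. For $\lambda\ge0$ and $0\le x<1$, put
$$
g_\lambda(x)=\Big(1+\lambda\,\frac{x}{1-x}\Big)^{-1}.
$$
The next lemma removes the reference system from the problem.

**Lemma IV.2.** *Let $c_1,\dots,c_m\in\mathbb R$ and $x_1,\dots,x_m\in[0,1)$. If $\sum_kc_k\,g_\lambda(x_k)\ge0$ for all $\lambda\ge0$, then $\sum_kc_kJ(x_k)\ge0$ for every $V$ and every $\rho_{VA}$.*

The proof starts from a known variational formula for the relative entropy $D(\rho\|\sigma)=\operatorname{Tr}\rho(\log\rho-\log\sigma)$, see [14], [15], which we rederive. Zhu and Wang [10] used a comparison of variances to obtain a less noisy order with a reference system for a different channel; see also [16]. The step specific to amplitude damping is identity (4).

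*Proof.* By continuity, assume $\rho=\rho_{VA}>0$, and let $\sigma=\rho_V\otimes\rho_A$.

**Step 1: a variational formula.** For $u\in[0,1]$ define
$$
\chi_u(\rho,\sigma)=\max_H\Big\{2\operatorname{Re}\operatorname{Tr}[(\rho-\sigma)H]-u\operatorname{Tr}[\rho H^\dagger H]-(1-u)\operatorname{Tr}[\sigma HH^\dagger]\Big\},
$$
where $H$ ranges over all operators. Take spectral decompositions $\rho=\sum_i\alpha_i|e_i\rangle\langle e_i|$ and $\sigma=\sum_j\beta_j|e'_j\rangle\langle e'_j|$. Completing the square in each entry $\langle e'_j|H|e_i\rangle$ gives
$$
\chi_u(\rho,\sigma)=\sum_{i,j}|\langle e_i|e'_j\rangle|^2\,\frac{(\alpha_i-\beta_j)^2}{u\alpha_i+(1-u)\beta_j}.
$$
Taylor's formula for $y\log y$ reads
$$
\int_0^1\frac{(1-u)(\alpha-\beta)^2}{u\alpha+(1-u)\beta}\,du=\alpha\log\frac\alpha\beta-\alpha+\beta .
$$
Summing over $i,j$, we obtain
$$
D(\rho\|\sigma)=\int_0^1(1-u)\,\chi_u(\rho,\sigma)\,du.\tag{3}
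$$
This derivation is valid for any two positive definite states. In particular it applies to the images $\rho^x,\sigma^x$ of $\rho,\sigma$ under $\mathrm{id}_V\otimes\mathcal A_x$ with $x<1$, for which $D(\rho^x\|\sigma^x)=J(x)$.

**Step 2: a change of variables.** Let $\Lambda$ be the adjoint of $\mathrm{id}_V\otimes\mathcal A_x$. Write $H$ in blocks with respect to the qubit, and put $\Delta=H_{11}-H_{00}$ and $s=\sqrt{1-x}$. Then
$$
K:=\Lambda(H)=\begin{pmatrix}H_{00}&sH_{01}\\ sH_{10}&H_{00}+s^2\Delta\end{pmatrix},\qquad 
[a,K]=s\begin{pmatrix}H_{10}&s\Delta\\0&-H_{10}\end{pmatrix},
$$
where $a=I_V\otimes|0\rangle\langle1|$. In particular, $\Lambda$ is a bijection. Block multiplication gives
$$
\Lambda(H^\dagger H)-K^\dagger K
=x\begin{pmatrix}H_{10}^\dagger H_{10}&sH_{10}^\dagger\Delta\\ s\Delta^\dagger H_{10}&H_{10}^\dagger H_{10}+s^2\Delta^\dagger\Delta\end{pmatrix}
=\frac{x}{1-x}\,[a,K]^\dagger[a,K].\tag{4}
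$$
Applying (4) to $H$ and to $H^\dagger$, we find
$$
\chi_u(\rho^x,\sigma^x)=\max_K\Big\{2\operatorname{Re}\ell(K)-q_0(K)-\frac{x}{1-x}\,q_1(K)\Big\},
$$
where $\ell(K)=\operatorname{Tr}[(\rho-\sigma)K]$ and
$$
\begin{aligned}
q_0(K)&=u\operatorname{Tr}[\rho K^\dagger K]+(1-u)\operatorname{Tr}[\sigma KK^\dagger],\\
q_1(K)&=u\operatorname{Tr}\big[\rho\,[a,K]^\dagger[a,K]\big]+(1-u)\operatorname{Tr}\big[\sigma\,[K,a^\dagger][K,a^\dagger]^\dagger\big].
\end{aligned}
$$
None of $\ell,q_0,q_1$ depends on $x$.

**Step 3: diagonalization.** The Hermitian form $q_0$ is positive definite and $q_1$ is positive semidefinite. For fixed $u$, choose linear coordinates $z_j$ for $K$ in which $q_0=\sum_j|z_j|^2$ and $q_1=\sum_j\lambda_j|z_j|^2$, with $\lambda_j\ge0$. Writing $\ell=\sum_j\ell_jz_j$ and completing squares, we get
$$
\chi_u(\rho^x,\sigma^x)=\sum_j|\ell_j|^2\,g_{\lambda_j}(x)\qquad\text{for all }x\in[0,1).
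$$
The hypothesis now gives $\sum_kc_k\,\chi_u(\rho^{x_k},\sigma^{x_k})\ge0$ for each $u$. Integrating as in (3) proves the lemma. ∎

### B. Proof of Theorem IV.1

The assumptions give $\gamma(1-\gamma)<\eta(1-\eta)$. The condition $p\ge p_*$ is the same as $p\,w(\eta)\ge(1-p)\,w(\gamma)$.

**Sufficiency.** Let $p\ge p_*$. The flag is independent of $V$, so the output and environment of $\Phi$ satisfy
$$
I(V;B)-I(V;E)=p\,[J(\eta)-J(1-\eta)]+(1-p)\,[J(\gamma)-J(1-\gamma)].
$$
By Lemma IV.2, it is enough to show that the right side is nonnegative with $g_\lambda$ in place of $J$. Since
$$
g_\lambda(x)-g_\lambda(1-x)=\frac{\lambda(1-2x)}{\lambda+(1-\lambda)^2x(1-x)},
$$
the expression to be checked is
$$
\frac{\lambda\,p\,w(\eta)}{(1-\lambda)^2+\frac{\lambda}{\eta(1-\eta)}}-\frac{\lambda\,(1-p)\,w(\gamma)}{(1-\lambda)^2+\frac{\lambda}{\gamma(1-\gamma)}} .
$$
The first numerator is at least the second, and the first denominator is at most the second. Hence $\Phi$ is informationally degradable. Taking $V$ classical shows that it is less noisy.

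**Necessity.** The coherent information of the input $\operatorname{diag}(1-v,v)$ is $f(v)=pf_\eta(v)+(1-p)f_\gamma(v)$, and
$$
f_x''(v)=-\frac{1-2x}{v\,(1-xv)\,(1-(1-x)v)}.\tag{5}
$$
If $p<p_*$, then $f''(1)=(1-p)w(\gamma)-p\,w(\eta)>0$. So $f$ is not concave and $\Phi$ is not less noisy.

**Non-degradability.** Let $p<1$ and $M=|1\rangle\langle1|-\eta|0\rangle\langle0|$. The operator $\mathcal A_x(M)=\operatorname{diag}(x-\eta,\,1-x)$ is positive semidefinite for $x=\eta$ and $x=\gamma$, but not for $x=1-\gamma$. Thus $\Phi(M)\ge0$ while $\Phi^c(M)\not\ge0$, which excludes a degrading map.

**Capacity.** Let $p\ge p_*$. Theorem III.1(b) gives $\mathcal Q(\Phi)=\mathcal Q^{(1)}(\Phi)$ and additivity with every informationally degradable channel. The coherent information of $\Phi$ is concave and invariant under conjugating the input by $\operatorname{diag}(1,-1)$, so a diagonal input is optimal. Finally, $f$ is concave with $f(0)=f(1)=0$, and (5) gives
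$$
\lim_{v\to0}vf''(v)=(1-p)\,w(\gamma)\,\gamma(1-\gamma)-p\,w(\eta)\,\eta(1-\eta)<0 .
$$
So $f$ is not identically zero, and its maximum is positive. This proves (2). ∎

## V. Conclusion and open problems

In finite dimensions, additivity for regularized less noisy channels follows from the fact that the output and environment entropies share a maximizer once the input marginals are fixed. For informationally degradable channels, it follows because total correlation cannot increase when an output is exchanged for its environment. For flagged amplitude damping mixtures with $0<1-\gamma<\eta<\frac12$, informational degradability reduces to the sign of one second derivative.

We leave open the question from [1], [3] of whether a product of informationally degradable channels is again informationally degradable. It would also be useful to know which other families of channels satisfy an identity like (4), since the proof of Lemma IV.2 would carry over to them.

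## Appendix A: Complete contraction and expansion coefficients

Let $0<\gamma_2<\gamma_1<1$. Conjecture IV.3 of [1] asserts that the ratio $J(\gamma_1)/J(\gamma_2)$ is bounded away from both $0$ and $1$, uniformly over states $\rho_{VA}$ with $J(\gamma_2)>0$.

**Proposition A.1.** *For $0<\gamma_2<\gamma_1<1$, every state $\rho_{VA}$ satisfies*
$$
J(\gamma_1)\ge\frac{\gamma_2(1-\gamma_1)}{\gamma_1(1-\gamma_2)}\,J(\gamma_2).
$$
*However, $J(\gamma_1)/J(\gamma_2)$ comes arbitrarily close to $1$, even when $V$ is a qubit.*

The constant in the lower bound is the one predicted in [1].

*Proof.* With $r=x/(1-x)$ we have $r\,g_\lambda(x)=r/(1+\lambda r)$, which increases with $x$. The lower bound follows from Lemma IV.2.

For the second claim, fix a small $\delta>0$ and take, for sufficiently small $\varepsilon$,
$$
\rho_{VA}=\operatorname{diag}(\delta,1-\delta)\otimes\frac I2+\varepsilon\big(|00\rangle\langle11|+|11\rangle\langle00|\big).
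$$
Let $x\in\{\gamma_1,\gamma_2\}$. The marginals of the output do not depend on $\varepsilon$. The joint output depends on $\varepsilon$ only through the block
$$
\begin{pmatrix}\alpha&\varepsilon\sqrt{1-x}\\ \varepsilon\sqrt{1-x}&\beta\end{pmatrix},\qquad 
\alpha=\frac{\delta(1+x)}2<\beta=\frac{(1-\delta)(1-x)}2 .
$$
Its eigenvalues are $\alpha-\theta$ and $\beta+\theta$, where $\theta=\varepsilon^2(1-x)/(\beta-\alpha)+O(\varepsilon^4)$. Therefore
$$
\lim_{\varepsilon\to0}\frac{J(x)}{\varepsilon^2}=\frac{1-x}{\beta-\alpha}\,\log\frac\beta\alpha .
$$
As $\delta\to0$, the right side is asymptotic to $2\log(1/\delta)$ for both values of $x$. The ratio thus tends to $1$ when first $\varepsilon\to0$ and then $\delta\to0$. ∎
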